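\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}

\newenvironment{proof}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{rema}{Remark}
\newtheorem{lema}{Lemma}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\cX{{\cal X}}
\newcommand{\step}[1]{\par\smallskip\noindent{\it #1}}

\begin{document}

\title{\bf On the optimality of the chaining method for two distances
\footnote{{\bf Subject classification:} 60G17, 60E15}
\footnote{{\bf Keywords and phrases:} chaining, modulus of continuity, mixed tails}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether chaining extracts everything that a two distance increment condition says about paths. It does when the two tails are polynomially comparable, as in the Bernstein inequality: every valid modulus of continuity dominates the modulus of an admissible net. Comparability is also necessary and sufficient for the largest expected supremum to split into two one distance terms. When one tail function is slowly varying with respect to the other, chaining fails. We construct a compact space on which all processes satisfying the condition are continuous, although every chaining bound is infinite.
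\end{abstract}

\section{Introduction}

A chaining argument uses only the tails of increments, so it should be measured against the worst process with the given tails. For one distance and a Young function of exponential type it loses only a constant. This is due to Talagrand \cite{Ta90} for suprema, and to Kwapie\'n and Rosi\'nski \cite{KR} and Bednorz \cite{Be07} for moduli of continuity. In this paper we ask whether the same is true for two distances.

Most known estimates for two distances are sums of one distance quantities. Such are Talagrand's bound $\gamma_1+\gamma_2$ \cite{Ta05}, its tail version by Dirksen \cite{Di}, and the recent bound of Hu and Simchi-Levi \cite{HS} on increments from a fixed base point. All three concern tails given by powers. For all pairs of points at once, Bednorz \cite{Be14} found a modulus $\bar\tau$ which is not such a sum. He remarked that it need not be comparable with the sum of the one distance moduli, and he worked under an assumption of polynomial comparability of the two Young functions. We show that both features belong to the problem itself.

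We first prove that under comparability the functions $\bar\tau$ describe all moduli of continuity (Theorem \ref{thm1}). Next we show that comparability is exactly the condition under which a bound of the type $\gamma_1+\gamma_2$ holds (Theorem \ref{thm2}). Then we prove that for slowly varying pairs chaining of any shape can lose an unbounded factor, even for suprema (Theorem \ref{thm3}). This happens although chaining is sharp for each of the two tails alone. The question is thereby settled for all regularly varying pairs; for irregular pairs covered by neither theorem we do not decide it. We end by computing exact H\"older exponents under Bernstein tails.

\section{Two distance control of increments}

Let $\psi_1,\psi_2$ be convex and increasing, with $\psi_j(0)=0$ and $\psi_j(1)=1$. We assume that they are of exponential type, i.e.
$\psi_j^{-1}(xy)\le K_0(\psi_j^{-1}(x)+\psi_j^{-1}(y))$. Given distances $d_1,d_2$ on $T$, the condition studied in \cite{Be14} is
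\begin{equation}\label{orl}
\E\min_{j=1,2}\psi_j\Big(\frac{|X(s)-X(t)|}{d_j(s,t)}\Big)\le 1\quad\mbox{for all } s\ne t .
\end{equation}
For $p\ge0$ put
\begin{equation}\label{two}
a_j(p)=\psi_j^{-1}(e^p),\qquad D_p=\max\{a_1(p)d_1,\;a_2(p)d_2\}.
\end{equation}
Each $a_j$ increases continuously from $1$ to infinity, and $a_j(2p+1)\le 2eK_0\,a_j(p)$.

More generally, a {\it scale} is a family of distances $(D_p)_{p\ge0}$ on $T$, nondecreasing in $p$, such that $D_{2p+1}\le KD_p$ for some $K\ge2$. We assume that $(T,D_0)$ is compact and has at least two points. With $\kappa=\log_2K$, iteration gives
\begin{equation}\label{dbl}
D_q\le Ky^{\kappa}D_p\quad\mbox{if } y\ge1,\ q+1\le y(p+1).
\end{equation}
In particular $D_{q+p}\le K(1+p)^\kappa D_q$. In the case (\ref{two}) we choose $K$ so that the same holds for $a_1$ and $a_2$. Let $\cX$ be the class of processes such that
\begin{equation}\label{tail}
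\P(|X(s)-X(t)|>D_p(s,t))\le e^{-p}\quad\mbox{for all } s,t\in T,\ p\ge0 .
\end{equation}
It contains the deterministic processes $x\mapsto D_0(x,t)$.

For the scale (\ref{two}), conditions (\ref{orl}) and (\ref{tail}) agree up to a constant. Indeed, the minimum in (\ref{orl}) exceeds $e^p$ exactly when $|X(s)-X(t)|>D_p(s,t)$, so (\ref{orl}) implies (\ref{tail}). If $X\in\cX$, then the minimum formed for $X/K$ exceeds $e^p$ with probability at most $e^{-2p}$. Its mean is at most $2$, and by convexity $X/(2K)$ satisfies (\ref{orl}).
\smallskip

\noindent
We say that $\psi_1,\psi_2$ are {\it polynomially comparable} if there is $B\ge2$ such that, for $p\le q$ and $\{i,j\}=\{1,2\}$,
\begin{equation}\label{comp}
a_i(q)\ge Ba_i(p)\quad\Longrightarrow\quad a_j(q)\ge 2a_j(p).
\end{equation}
This holds when $\psi_1^{-1}$ and $\psi_2^{-1}$ are powers of one function, which is the case treated in \cite{Be14}. A scale is {\it regular} if there are $0=p_0<p_1<\dots$ and $1<\lambda\le\Lambda$ such that
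\begin{equation}\label{reg}
\lambda\delta_n\le\delta_{n+1}\le\Lambda\delta_n,\quad\mbox{where }\delta_n=D_{p_n}.
\end{equation}

\begin{lema}\label{lem1}
Under (\ref{comp}) the scales $a_1(p)d_1$, $a_2(p)d_2$ and $D_p$ are regular, with a common sequence $(p_n)$ and with $\lambda=2$, $\Lambda=B$.
\end{lema}
\begin{proof}
Let $p_{n+1}$ be the least $q$ for which both ratios $a_j(q)/a_j(p_n)$ are at least $2$. If one of them exceeded $B$ there, then by (\ref{comp}) both would be at least $2$ for a smaller $q$.
\end{proof}

The scale $\sum_j(1+p)^{\theta_j}d_j$ with finitely many $\theta_j>0$ is regular as well, with constants depending only on $\min\theta_j$ and $\max\theta_j$. So the next section applies to any number of distances.

\section{The concentration inequality and its converse}

In this section the scale is regular, and $C$ denotes constants that depend only on $K,\lambda,\Lambda$. Let $N_n=e^{p_n}$ and let $c$ be the least integer with $\lambda^c>K$. Then $p_{n+c}>2p_n+1$, and therefore
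\begin{equation}\label{grow}
N_{n+c}\ge eN_n^2,\qquad \sum_{m\ge n}N_m^{-1}\le 2cN_n^{-1},\qquad n+1\le c(p_n+1).
\end{equation}
An {\it admissible net} is an increasing sequence of nonempty sets $T_n\subset T$ with $|T_n|\le N_n$ and dense union. It defines
$$
\sigma_k(t)=\sum_{n\ge k}\delta_n(t,T_n),\qquad
\bar\tau(s,t)=\inf_{k\ge0}\,[\delta_k(s,t)+\sigma_k(s)+\sigma_k(t)].
$$
We use the same formulas for arbitrary sequences of sets. Three standard operations on nets will be needed.

\begin{lema}\label{lem2}
(i) If $1\le|V_n|\le4N_n^2$, there is an admissible net whose $\bar\tau$ is at most $C$ times that of $(V_n)$.

(ii) For the scale (\ref{two}) and finite nonempty $U,W\subset T$, there is $V\subset T$ with $|V|\le|U||W|$ such that for all $t$
$$
\delta_n(t,V)\le2\max\{a_1(p_n)d_1(t,U),\;a_2(p_n)d_2(t,W)\}.
$$

(iii) Let $F$ be a finite metric space with a probability measure. Suppose that each closed ball $B(t,r(t))$, $t\in F$, has measure at least $1/N$. Then there is $V\subset F$ with $|V|\le N$ such that each $t$ is within $2r(t)$ of $V$.
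\end{lema}
\begin{proof}
(i) Take a dense sequence $(u_m)$. Put $T_{n+b}=\bigcup_{m\le n}(V_m\cup\{u_m\})$, and $T_m=\{u_0\}$ for $m<b$. By (\ref{grow}), $|T_{n+b}|\le10cN_n^2\le N_{n+b}$ for some $b$ depending only on $c$. Shifting the index by $b$ costs a factor $\Lambda^b$.

(ii) For each $(u,w)\in U\times W$ put into $V$ a point $v$ minimizing the function $f(x)=\max\{a_1(p_n)d_1(x,u),a_2(p_n)d_2(x,w)\}$. Then $\delta_n(t,v)\le f(t)+f(v)\le2f(t)$.

(iii) Go through $F$ in order of increasing $r(t)$, and keep a point when its ball misses the balls of the points already kept.
\end{proof}

In \cite{Be14} the distances from $t$ to $T_n$ are measured separately in $d_1$ and $d_2$. By (i) and (ii), that convention leads to the same functions $\bar\tau$, up to constants and a change of the net.

The upper bound is a sharper form of \cite[Proposition 4]{Be14}. As in \cite{Di}, the chain starts at a level determined by the deviation parameter.

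\begin{prop}\label{pro1}
Fix an admissible net. Every $X\in\cX$ has a modification such that, for each $p\ge0$, with probability at least $1-e^{-p}$,
$$
|X(s)-X(t)|\le C(\bar\tau(s,t)+D_p(s,t))\quad\mbox{for all } s,t\in T.
$$
\end{prop}
\begin{proof}
Let $q_n=p+2p_n+n+1$. Let $A_p$ be the event that $|X(u)-X(v)|\le D_{q_n}(u,v)$ for all $n$ and all $u,v\in T_n$. It fails with probability at most $\sum_nN_n^2e^{-q_n}\le e^{-p}$. Let $m$ be the least index with $p_m\ge p$. Then $\delta_m\le\Lambda D_p$, and by (\ref{dbl}) and (\ref{grow}) we have $D_{q_n}\le C\delta_n$ for $n\ge m$.

Let $\pi_n(t)$ be a point of $T_n$ nearest to $t$ in $\delta_n$. On $A_p$, for $n\ge m$,
$$
|X(\pi_{n+1}(t))-X(\pi_n(t))|\le C(\delta_{n+1}(t,T_{n+1})+\Lambda\delta_n(t,T_n)).
$$
Points with $\sigma_0(t)=\infty$ can be ignored. For the others, $X(\pi_n(t))$ converges on every $A_p$, and it converges to $X(t)$ in probability. Replace $X(t)$ by the limit wherever the limit exists. Given $k$, put $l=\max\{k,m\}$. Passing from $s$ to $\pi_l(s)$, then to $\pi_l(t)$ and to $t$, we get on $A_p$
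$$
|X(s)-X(t)|\le C(\delta_l(s,t)+\sigma_l(s)+\sigma_l(t)).
$$
It remains to use $\delta_l\le\delta_k+\Lambda D_p$ and $\sigma_l\le\sigma_k$.
\end{proof}

\begin{rema}
Let $J$ be the least integer $n\ge0$ for which $A_{2n+1}$ occurs, and let $Z=e^J/3$. Then $\E Z\le1$, and for the scale (\ref{two}) we obtain
$$
|X(s)-X(t)|\le C\big(\bar\tau(s,t)+d_1(s,t)\psi_1^{-1}(Z)+d_2(s,t)\psi_2^{-1}(Z)\big).
$$
Thus the enlarged distances $\bar d_j$ of \cite{Be14} are not needed.
\end{rema}

We turn to the converse. Let $\rho$ be a symmetric function on pairs of distinct points, with values in $(0,\infty)$. For $F\subset T$ write
$$
\|X\|_F=\sup_{s,t\in F,\ s\ne t}\frac{|X(s)-X(t)|}{\rho(s,t)}.
$$
We call $\rho$ a {\it modulus} if $\|X\|_F<\infty$ a.s. for every $X\in\cX$ and every countable $F$.

\begin{theo}\label{thm1}
Let the scale be regular.

(i) Suppose that $\P(\|X\|_F>1)\le1/2$ for every $X\in\cX$ and every finite $F$. Then $\bar\tau\le C\rho$ for some admissible net.

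(ii) The function $\rho$ is a modulus if and only if $\bar\tau\le A\rho$ for some admissible net and some $A<\infty$.
\end{theo}

As in \cite{Ta90,KR,Be07}, we test with a function that has a peak at one point. There it is a function of the distance to that point. With several distances no such formula is available, and we use a minimum over the levels instead.

\begin{proof}
Put $C_1=\Lambda K(1+\log4c)^\kappa$, $\eta=(\lambda-1)/2$ and $C_2=2C_1/\eta$. Under the hypothesis of (i), the deterministic processes show that $\delta_0\le\rho$. For $s\ne t$ let $k(s,t)$ be the largest $k$ with $\delta_k(s,t)\le C_1\rho(s,t)$. We say that $(V_n)$ {\it serves} the ordered pair $(s,t)$ with constant $A$ if
$$
\sum_{n\ge k(s,t)}\delta_n(t,V_n)\le A\rho(s,t).
$$
Fix a finite $F\subset T$, and denote closed $\delta_n$-balls by $B_n$.

\step{Step 1.} Let $\nu$ be a probability measure on ordered pairs $(s,t)$ of distinct points of $F$. We find $V_n\subset F$ with $|V_n|\le N_n$ that serve, with constant $C_2$, a set of pairs of measure at least $1/2$.

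Let $\mu$ be the law of $t$, and let $r_n(t)$ be the least $r$ with $\mu(B_n(t,r))\ge1/N_n$. For $t$ in the support of $\mu$ and $x\in T$ define
$$
f_t(x)=\min_{k\ge0}\Big[\delta_k(x,t)+\eta\sum_{n\ge k}r_n(t)\Big].
$$
Since $r_n(t)=0$ for large $n$, the minimum is attained and $f_t(t)=0$. Let $\ell(t,x)$ be the smallest minimizer. If $\ell(t,x)=n+1$, then $\delta_{n+1}(x,t)<\delta_n(x,t)+\eta r_n(t)$, and (\ref{reg}) gives
\begin{equation}\label{near}
2\delta_n(x,t)<r_n(t).
\end{equation}
For fixed $x$, the set of $t$ satisfying (\ref{near}) has $\mu$-measure less than $1/N_n$. Indeed, if $t^*$ is its point farthest from $x$ in $\delta_n$, then the set lies in $B_n(t^*,2\delta_n(x,t^*))$, whose radius is less than $r_n(t^*)$. By (\ref{grow}) we get $\mu\{t:\ell(t,x)>n\}\le2c/N_n$.

If $\ell(t,x)\le n$, then $f_t(y)\le f_t(x)+\delta_n(x,y)$. Therefore
$$
\mu\{t:\ |f_t(x)-f_t(y)|>\delta_n(x,y)\}\le4c/N_n .
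$$
Given $p$, take the least $n$ with $p_n\ge p+\log4c$. Then $\delta_n\le\Lambda D_{p+\log4c}\le C_1D_p$. So the process $X(x)=f_t(x)/C_1$, defined on the space of pairs with the measure $\nu$, belongs to $\cX$.

By hypothesis, $f_t(s)\le C_1\rho(s,t)$ on a set of pairs of measure at least $1/2$. For these pairs $\ell(t,s)\le k(s,t)$, and hence $\eta\sum_{n\ge k(s,t)}r_n(t)\le C_1\rho(s,t)$. Lemma \ref{lem2}(iii) provides $V_n$ with $\delta_n(t,V_n)\le2r_n(t)$, as required.

\step{Step 2.} We may take $V_n=F$ once $N_n\ge|F|$, so only finitely many sequences are involved. By the minimax theorem, there is a random sequence $(V_n)$ with $|V_n|\le N_n$ that serves each pair from $F$, with constant $C_2$, with probability at least $1/2$.

Let $w_n(t)$ be the least $r$ with $\P(\delta_n(t,V_n)\le r)\ge1/4$. The expectation of the uniform measure on $V_n$ gives mass at least $1/(4N_n)$ to $B_n(t,w_n(t))$. By Lemma \ref{lem2}(iii) there are deterministic sets $W_n$ with $|W_n|\le4N_n$ and $\delta_n(t,W_n)\le2w_n(t)$ on $F$.

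Let $G$ be the event that $(s,t)$ is served. For each $n$, the event $G\cap\{\delta_n(t,V_n)\ge w_n(t)\}$ has probability at least $1/4$. Thus
$$
\frac14\sum_{n\ge k(s,t)}w_n(t)\le\E\,1_G\sum_{n\ge k(s,t)}\delta_n(t,V_n)\le C_2\rho(s,t),
$$
and $(W_n)$ serves all pairs from $F$ with constant $8C_2$.

\step{Step 3.} Regard $(W_n)$ as a point of the compact space $\prod_nT^{\lfloor4N_n\rfloor}$. Serving a given pair with constant $8C_2$ is a closed condition. By Step 2 any finitely many of these conditions can be met, so one sequence meets them all. Taking $k=k(s,t)=k(t,s)$, we see that its $\bar\tau$ is at most $(C_1+16C_2)\rho$. Lemma \ref{lem2}(i) completes the proof of (i).

\step{Step 4.} Sufficiency in (ii) follows from Proposition \ref{pro1}, because $D_p\le K(1+p)^\kappa\delta_0$ and $\delta_0\le\bar\tau$. For necessity it is enough to show that some multiple of a modulus $\rho$ satisfies the hypothesis of (i).

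Otherwise there are independent $X_i\in\cX$ and finite sets $F_i$, $i\ge1$, with $\P(\|X_i\|_{F_i}>i(2K)^i)>1/2$. Take independent random signs $\varepsilon_i$ and a point $t_0$, and put
$$
X=\sum_{i\ge1}(2K)^{-i}\varepsilon_i\,(X_i-X_i(t_0)).
$$
Fix $s,t$ and $p$. Outside an event of probability at most $e^{-p}$, we have $|X_i(s)-X_i(t)|\le D_{p+i}(s,t)\le K^iD_p(s,t)$ for all $i$. So the series converges a.s. at each point, and $X\in\cX$. Conditioning on everything except $\varepsilon_i$ gives $\P(\|X\|_{F_i}>i)\ge1/4$. For $F=\bigcup_iF_i$ we get $\P(\|X\|_F=\infty)\ge1/4$, a contradiction.
\end{proof}

\section{Polynomial comparability and the splitting of suprema}

From now on $C$ depends only on $K$, unless a regular scale is being used. For finite $T$ define
$$
S=\sup_{X\in\cX}\E\max_{s,t\in T}|X(s)-X(t)|.
$$
For the scale (\ref{two}), let $S_j$ be the same quantity for the scale $a_j(p)d_j$ alone. Clearly $S\ge\max\{S_1,S_2\}$. For Bernstein tails, the bound $\gamma_1+\gamma_2$ amounts to the reverse inequality up to a constant.

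\begin{theo}\label{thm2}
The functions $\psi_1,\psi_2$ are polynomially comparable if and only if there is $A<\infty$ such that $S\le A(S_1+S_2)$ for every finite $(T,d_1,d_2)$.
\end{theo}
\begin{proof}
Assume (\ref{comp}) and take $(p_n)$ from Lemma \ref{lem1}. Theorem \ref{thm1}(i), for the scale $a_j(p)d_j$ and $\rho\equiv2S_j$, gives a net with $\bar\tau\le CS_j$. If $s$ is farthest from $t$ in $d_j$, then the terms of $\sigma_0(t)$ with $n<k$ sum to at most $a_j(p_k)d_j(s,t)$. Hence $\sigma_0(t)\le\bar\tau(s,t)\le CS_j$. Also $d_j\le S_j$. We merge the two nets by Lemma \ref{lem2}(ii) and (i), and obtain a net for $D_p$ with $\bar\tau\le C(S_1+S_2)$. Proposition \ref{pro1} now gives the bound on $S$.

Assume that (\ref{comp}) fails for every $B$. Fix an integer $L>K$. After possibly exchanging the indices, there are $b_0<\dots<b_{L+1}$ with
$$
a_2(b_k)=L^ka_2(b_0),\qquad a_1(b_{L+1})\le2a_1(b_0).
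$$
Since $L>K$, we have $b_{k+1}>2b_k+1$. Let $M_k=\lceil2e^{b_k}\rceil$, so that $M_1\cdots M_k\le e^{6b_k}$, and let $T=\prod_{k=1}^L\{1,\dots,M_k\}$. If $s,t$ first differ in coordinate $i$, put
$$
d_1(s,t)=1/a_1(b_0),\qquad d_2(s,t)=1/a_2(b_{i+1}).
$$
For any scale, (\ref{dbl}) and the union bound show that the maximum of $|X(u)-X(v)|/D_q(u,v)$ over at most $e^q$ pairs has mean at most $C$. Applied to all pairs, this gives $S_1\le Ca_1(12b_L)/a_1(b_0)\le C$. Applied to each level of the chain $(t_1,\dots,t_k,1,\dots,1)$, $0\le k\le L$, it gives
$$
S_2\le C\sum_{k=1}^La_2(6b_k)/a_2(b_{k+1})\le C.
$$
Now let $\omega$ be uniform on $T$, and let $X(t)$ be the length of the common initial segment of $t$ and $\omega$. Fix $p$, and fix $s,t$ that first differ in coordinate $i$. Let $k$ be the number of $l\in\{i,\dots,L\}$ with $b_l<p$. The event $|X(s)-X(t)|>k$ is empty if $i+k>L$. Otherwise it forces $\omega_{i+k}\in\{s_{i+k},t_{i+k}\}$, so its probability is at most $e^{-b_{i+k}}\le e^{-p}$.

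If $k=1$, the first distance gives $D_p(s,t)\ge1$. If $k\ge2$, the second gives $D_p(s,t)\ge L^{k-2}\ge k/2$. Thus $X/2\in\cX$ and $S\ge L/2$, where $L$ is arbitrarily large.
\end{proof}

\section{The failure of chaining}

In the last example one might hope that a better chain would still find $S$. To exclude this in general, we need a definition that covers all chains. We use the weighted union bound, as in \cite{BDOS}. Give each pair $\{u,v\}$ of distinct points, called a {\it link}, a weight $p(u,v)\ge0$, subject to
\begin{equation}\label{wei}
\sum_{\{u,v\}}e^{-p(u,v)}\le1 .
\end{equation}
The length of the link is $D_{p(u,v)}(u,v)$. Let $\Gamma$ be the infimum, over all weights, of the diameter of $T$ in the shortest path distance. Up to constants, this covers chaining along nets or partitions of $T$, as well as chains that skip levels depending on the point, as in \cite{Be14}.

With probability at least $1-e^{-p}$, every increment is at most $K(1+p)^\kappa$ times the length of its link. Hence $S\le C\Gamma$. For regular scales also $\Gamma\le CS$. To see this, apply Theorem \ref{thm1}(i) with $\rho\equiv2S$, and give the weight $2p_n+n+1$ to the links that first appear in $T_n$. The paths in the proof of Proposition \ref{pro1} then have length at most $C\bar\tau$.

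\begin{theo}\label{thm3}
Suppose that $\psi_1^{-1}\circ\psi_2$ is slowly varying at infinity. For every even $n\ge2$ there is a finite $(T,d_1,d_2)$ with
$$
S\le Cn^2\qquad\mbox{and}\qquad\Gamma\ge n^3 .
$$
Moreover, there is a countable $(T,d_1,d_2)$, with both distances inducing the same compact topology, on which every $X\in\cX$ is a.s. continuous and yet $\Gamma=\infty$.
\end{theo}

An example is $\psi_1(x)=2^{2^x-1}-1$ and $\psi_2(x)=2^{x^2}-1$.

A point of our space carries a time and a sequence of vectors. The $l$-th vector can be changed only at time $l$. From time $l+n$ on, it must correlate with a sign vector $z_l$. A random path can make the change in time, because a small shift of a random vector reveals little about $z_l$. A path through a fixed list of links cannot, and has to go back $n$ steps. The device of shifting along one of many nearly orthogonal directions and testing the inner product comes from the construction of Ruzsa--Szemer\'edi graphs in \cite{FLN}.

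\begin{proof}
{\it The levels.} Put $H=2n^2+n+1\le n^4$, $M=2^{11}n^4$ and $R=KM^\kappa>n^3$. We choose $b_0\ge1$ so that the numbers $b_k$ defined by $a_2(b_k)=R^ka_2(b_0)$ satisfy
\begin{equation}\label{lev}
b_{k+1}\ge Mb_k,\qquad b_H^2/b_0\le2b_{2H},\qquad a_1(b_{2H})\le2a_1(b_0).
\end{equation}
The first inequality follows from (\ref{dbl}). The third holds for all large $b_0$, by slow variation. For the second, let $\beta_i=a_2^{-1}(R^{iH})$ and $y_i=\beta_{i+1}/\beta_i$. As $y_i>1$, we have $y_i\le2y_{i+1}$ for infinitely many $i$. Take $b_0=\beta_i$ for a large such $i$.

\step{The space.} For $1\le l\le H-n$ put $m_l=\lceil b_{l+n}\rceil$ and $h_l=\lceil m_l/b_l\rceil$. Then
\begin{equation}\label{mh}
b_l/2\le m_l/h_l\le b_l .
\end{equation}
Let $T$ consist of the triples $(k,x,r)$ with the following properties.
\begin{itemize}
\item The {\it time} $k$ belongs to $\{0,\dots,H\}$.
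\item The {\it position} is $x=(x_l)_{l\le H-n}$, where $x_l\in{\mathbb Z}^{m_l}$, $\|x_l\|_\infty\le h_l$ and $\|x_l\|_2^2\le16Hm_lh_l$.
\item The {\it record} is $r=(z_1,\dots,z_{k-n})$, empty for $k\le n$. Here $z_l\in\{-1,1\}^{m_l}$ and $\langle x_l,z_l\rangle\ge m_l/2$ for all $l\le k-n$.
\end{itemize}
Form a graph on all $(k,x)$ with $0\le k\le H$ and $x\in\prod_l{\mathbb Z}^{m_l}$. Join $(k-1,x)$ to $(k,x')$ if $x_l=x'_l$ for all $l\ne k$ and, in case $k\le H-n$, $\|x_k-x'_k\|_\infty\le2$. Let $g$ be the minimum of $n^2$ and the graph distance, regarded as a function on $T\times T$.

The pairs $(k,r)$, called {\it nodes}, form a tree. The parent of $(k,r)$ has time $k-1$, and its record is $r$ with $z_{k-n}$ deleted if $k>n$. Give this edge the length $1/a_2(b_k)$. Define
$$
d_1=g/a_1(b_0),\qquad d_2=\mbox{the tree distance between the nodes}.
$$
For $v\in T$ of time $k\ge1$, let $v^-\in T$ be the point with the same position over the parent node. Then $g(v,v^-)=1$.

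We have $\sum_lm_l\le4b_H$ and $h_l\le4b_H/b_0$. Hence by (\ref{lev})
$$
2\log|T|\le2\log(H+1)+2\sum_lm_l\log(4h_l+2)\le100\,b_H^2/b_0\le200\,b_{2H}=:q .
$$
Consequently (\ref{dbl}) and (\ref{lev}) give
\begin{equation}\label{cheap}
\begin{array}{ll}
D_q(u,v)\le Cg(u,v)&\mbox{if $u,v$ lie over the same node},\\
D_{9b_k}(v,v^-)\le C&\mbox{if $v$ has time $k\ge1$}.
\end{array}
\end{equation}
So far $d_1$ and $d_2$ may vanish on distinct points. We add $\varepsilon1_{u\ne v}$ to both, with $\varepsilon>0$ so small that (\ref{cheap}) holds with $C+1$ in place of $C$.

\step{The upper bound on $S$.} Let $\xi_{l,i}$, $i\le h_l$, be independent and uniform on $\{-1,1\}^{m_l}$. Put $Y_l=\sum_i\xi_{l,i}$, and let $\mu$ be the law of $(Y_l)_l$. A full sequence $z=(z_l)_{l\le H-n}$ determines a branch of nodes $(k,r_k)$, $0\le k\le H$. For such $z$ put
$$
Y'_l=Y_l-\xi_{l,1}+z_l,\qquad v_k=(k,Y^k,r_k),
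$$
where $Y^k$ has the components $Y'_l$ for $l\le k$ and $Y_l$ for $l>k$.

Both $\|Y_l\|_2^2$ and $\|Y'_l\|_2^2$ have mean $m_lh_l$. The variable $\langle Y'_l,z_l\rangle-m_l$ is a sum of fewer than $m_lh_l$ independent signs. By the Markov and Hoeffding inequalities and (\ref{mh}),
\begin{equation}\label{inT}
\P(v_k\notin T\mbox{ for some }k)\le\frac{2H}{16H}+\sum_le^{-b_l/16}\le\frac14 .
\end{equation}
The law of $Y'_l$ is that of $Y_l$ given $\xi_{l,1}=z_l$. By Bayes' formula, its density with respect to the law of $Y_l$ is $y\mapsto\prod_{i\le m_l}(1+z_l(i)y(i)/h_l)$. The second moment of this density is $(1+1/h_l)^{m_l}\le e^{b_l}$. Since $b_1+\dots+b_k\le2b_k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\P(Y^k\in G)\le e^{b_k}\mu(G)^{1/2}
\end{equation}
for every set $G$ and every $z$. Note that $\mu$ does not depend on $z$.

Let $X\in\cX$ and $p\ge0$. For a node $(k,r)$ with $k\ge1$, let $G_{k,r}$ be the random set of those $x$ for which $v=(k,x,r)\in T$ and
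$$
|X(v)-X(v^-)|>D_{9b_k+p}(v,v^-).
$$
Then $\E\mu(G_{k,r})\le e^{-9b_k-p}$. There are at most $e^{4b_k}$ nodes of time $k$, and at most $e^q$ pairs in $T$. So with probability at least $1-2e^{-p}$,
$$
\mu(G_{k,r})\le e^{-4b_k}\ \mbox{ for all }(k,r),\qquad
|X(u)-X(v)|\le D_{q+p}(u,v)\ \mbox{ for all }u,v .
$$
Fix a realization of $X$ with these properties, and any $z$. By (\ref{cs}), the probability that $Y^k\in G_{k,r_k}$ for some $k$ is at most $\sum_{k\ge1}e^{-b_k}\le1/4$. In view of (\ref{inT}), we can choose the values of the $\xi_{l,i}$ so that all $v_k$ belong to $T$ and $Y^k\notin G_{k,r_k}$ for all $k\ge1$.

The points $v_k^-$ and $v_{k-1}$ lie over the same node, and $g(v_k^-,v_{k-1})\le2$, because both are adjacent to $(k,Y^k)$. Passing through $v_k^-$ and using (\ref{cheap}), we get
$$
|X(v_k)-X(v_{k-1})|\le C(1+p)^\kappa .
$$
Over a single node the oscillation of $X$ is at most $Cn^2(1+p)^\kappa$. Every node lies on some branch, and all branches start at the root. Therefore the oscillation of $X$ on $T$ is at most $C(H+n^2)(1+p)^\kappa$. Integrating the tail gives $S\le Cn^2$.

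\step{The lower bound on $\Gamma$.} Suppose that some weights satisfying (\ref{wei}) give a diameter less than $n^3$. Let $U_k$ be the set of endpoints of links of weight less than $b_k$. These sets increase with $k$, and $|U_k|\le2e^{b_k}$. Write $x_l(u)$ for the $l$-th component of the position of $u$.

We choose a branch $z$. Since $2^{m_1}>2e^{b_0}$, there is $z_1$ which is not recorded in any point of $U_0$. For $2\le l\le H-n$ choose $z_l$ such that
\begin{itemize}
\item[(a)] $\langle x_l(u),z_l\rangle<m_l/4$ for all $u\in U_{l-1}$;
\item[(b)] $\langle x_l(v)-x_l(u),z_l\rangle<m_l/4$ for all $u,v\in U_{l+n-1}$ with $\|x_l(v)-x_l(u)\|_\infty\le2n^2$.
\end{itemize}
Such $z_l$ exists. Indeed, for uniform $z_l$ we have $\P(\langle y,z_l\rangle\ge m_l/4)\le\exp(-m_l^2/(32\|y\|_2^2))$. By (\ref{mh}) and (\ref{lev}), the probability that (a) or (b) fails is at most
$$
2\exp\Big(b_{l-1}-\frac{b_l}{1024H}\Big)+4\exp\Big(2b_{l+n-1}-\frac{b_{l+n}}{128n^4}\Big)\le6e^{-b_1}<1 .
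$$
Take a path of length less than $n^3$ from $(0,0,\emptyset)$ to $(H,z,z)$; both points belong to $T$. For $1\le k\le H$, consider the last link by which the path enters the subtree rooted at $(k,r_k)$, and let $w_k$ be its endpoint in this subtree. The points $w_1,\dots,w_H$ occur in this order, possibly with repetitions, and $w_k$ has time at least $k$. The link in question has $d_2\ge1/a_2(b_k)$ and length less than $R$. So its weight is less than $b_{k+1}$, and
\begin{equation}\label{wk}
w_k\in U_{k+1}.
\end{equation}
From $w_{n+1}$ on, all points of the path record $z_1$. The links between them therefore have weight at least $b_0$, and length at least $g$. Hence
$$
\sum_{i=n+1}^{H-1}g(w_i,w_{i+1})<n^3 .
$$
This sum has $2n^2$ terms. Cutting it into $n$ equal blocks, we find $k$ with $n+1\le k\le H-2n$ and
\begin{equation}\label{block}
\sum_{i=k}^{k+2n-1}g(w_i,w_{i+1})<n^2 .
\end{equation}
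In particular, on $w_k,\dots,w_{k+2n}$ the function $g$ equals the graph distance.

Let $l\in\{k+2,k+4,\dots,k+n\}$. By (\ref{wk}), $w_k\in U_{l-1}$ and $w_{l+n-2}\in U_{l+n-1}$. By (\ref{block}), $\|x_l(w_{l+n-2})-x_l(w_k)\|_\infty\le2n^2$. So (a) and (b) give
$$
\langle x_l(w_{l+n-2}),z_l\rangle<m_l/2 .
$$
On the other hand $w_{l+n}$ records $z_l$, so $\langle x_l(w_{l+n}),z_l\rangle\ge m_l/2$. Thus $x_l(w_{l+n-2})\ne x_l(w_{l+n})$. A walk in the graph that changes $x_l$ must visit time $l-1$. Consequently
$$
g(w_{l+n-2},w_{l+n})\ge(n-1)+(n+1)=2n .
$$
The $n/2$ values of $l$ involve disjoint pairs of terms of (\ref{block}). So that sum is at least $n^2$, a contradiction.

\step{The compact space.} Take the spaces constructed for $n=4^i$, $i\ge1$, and multiply their distances by $n^{-5/2}$. The $i$-th piece then has $S\le C2^{-i}$ and $\Gamma\ge2^i$. Glue the pieces at one point, measuring distances between different pieces through that point. On each piece $d_j\le D_0\le S$, so both distances make the union a convergent sequence together with its limit. For $X\in\cX$ the oscillations on the pieces have summable means, so $X$ is a.s. continuous.

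Given weights on the union, collapse all pieces except the $i$-th to the common point. This increases neither distance. Give each link of the $i$-th piece the least weight among its preimages. Then (\ref{wei}) is preserved and no path becomes longer. Hence $\Gamma\ge2^i$ for every $i$.
\end{proof}

\begin{coro}
Let $\psi_1^{-1}\circ\psi_2$ be regularly varying with index $\theta\in[0,\infty)$. Then $\Gamma/S$ is bounded over all finite $(T,d_1,d_2)$ if and only if $\theta>0$, that is, if and only if $\psi_1,\psi_2$ are polynomially comparable.
\end{coro}
\begin{proof}
Put $\phi=\psi_1^{-1}\circ\psi_2$, so that $a_1=\phi(a_2)$. If $\theta>0$, then for large $B$ we have $\phi(Bx)\ge2\phi(x)$ and $\phi(2x)<B\phi(x)$ for all $x\ge1$. This gives (\ref{comp}), so the scale is regular and $\Gamma\le CS$. If $\theta=0$, then (\ref{comp}) fails and Theorem \ref{thm3} applies.
\end{proof}

\begin{rema}
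The proof of Theorem \ref{thm3} works unchanged for $a_1\equiv1$ and $a_2(p)=\sqrt{1+p}$. This is the class of processes whose increments have Gaussian concentration above a deterministic distance $d_1$. Here one can take $b_0=\beta_1$, so $\log\log|T|\le Cn^2\log n$, and the examples satisfy
$$
\frac{\Gamma}{S}\ge\frac1C\Big(\frac{\log\log|T|}{\log\log\log|T|}\Big)^{1/2}.
$$
\end{rema}

\section{H\"older exponents under Bernstein tails}

On groups, Theorem \ref{thm1} becomes a formula. Let $T$ be a compact group with a regular scale of left invariant distances. Define
$$
e_n=\inf_{|V|\le N_n}\ \sup_{t\in T}\delta_n(t,V),\qquad
\rho_*(s,t)=\inf_{k\ge0}\Big[\delta_k(s,t)+\sum_{n\ge k}e_n\Big].
$$

\begin{coro}\label{cor2}
A left invariant $\rho$ is a modulus if and only if $\rho_*\le A\rho$ for some $A<\infty$.
\end{coro}
\begin{proof}
By Lemma \ref{lem2}(i) there is a net with $\bar\tau\le C\rho_*$, which proves sufficiency. Conversely, let $\bar\tau\le A\rho$ and $s\ne t$. Let $k$ be the largest index with $\delta_k(s,t)\le A\rho(s,t)$. By invariance, $\sigma_k(xt)\le A\rho(s,t)$ for all $x\in T$. Integrating against the Haar measure gives
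$$
\sum_{n\ge k}I_n\le A\rho(s,t),\quad\mbox{where } I_n=\int_T\delta_n(x,T_n)\,dx .
$$
The $\delta_n$-balls of radius $2I_n$ around $T_n$ cover at least half of $T$. So every ball of this radius has measure at least $1/(2N_n)$. A maximal disjoint family of such balls shows that $T$ is covered by at most $2N_n\le N_{n+c}$ balls of radius $4I_n$. Thus $e_{n+c}\le4\Lambda^cI_n$, and the index $k+c$ gives $\rho_*\le5\Lambda^cA\rho$.
\end{proof}

Consider the Bernstein scale $D_p=\max\{(1+p)d_1,\sqrt{1+p}\,d_2\}$ with $1+p_n=4^n$. Let $T$ be the product of two copies of the group $({\mathbb Z}/2{\mathbb Z})^{\mathbb N}$. Let $i_j\in\{1,2,\dots,\infty\}$ be the first place where the $j$-th components of $s$ and $t$ differ. For $\alpha_1,\alpha_2>0$ put
$$
d_1(s,t)=i_1^{-1-\alpha_1}+2^{-i_2},\qquad d_2(s,t)=i_2^{-1/2-\alpha_2}+2^{-i_1}.
$$
With $N_n$ points one can match an initial segment of length of order $4^n$ in both components, and no more in either. Hence $e_n\asymp4^{-n\alpha_j}$ for the $j$-th distance alone. By Corollary \ref{cor2}, the best invariant moduli for subexponential increments in $d_1$ and for subgaussian increments in $d_2$ are, respectively,
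$$
d_1^{\,\alpha_1/(1+\alpha_1)}\qquad\mbox{and}\qquad d_2^{\,2\alpha_2/(1+2\alpha_2)}.
$$
For the two distances together we have $e_n\asymp4^{-n\alpha}$, where $\alpha=\min\{\alpha_1,\alpha_2\}$. The best invariant modulus is therefore
$$
\rho_*\asymp\inf_{y\ge1}\,[\,yd_1+\sqrt y\,d_2+y^{-\alpha}]\asymp d_1^{\,\alpha/(1+\alpha)}+d_2^{\,2\alpha/(1+2\alpha)} .
$$
If $\alpha_1\ne\alpha_2$, pairs that differ in one component only show that the sum of the two one distance moduli is not a modulus. For instance, when $\alpha_1=1$ and $\alpha_2=1/3$, the presence of $d_2$ lowers the H\"older exponent in $d_1$ from $1/2$ to $1/4$. So the splitting that holds for suprema, and for increments from a fixed point \cite{HS}, fails for the modulus of continuity.

\end{document}
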